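# ON JUMP DETECTION IN REGRESSION CURVES OF UNKNOWN SMOOTHNESS USING CASCADED ONE-SIDED KERNEL ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The smallest jump that can be detected in a regression curve depends on how smooth the curve is elsewhere, and so does the polynomial order that should be used to look for it. We show that this smoothness need not be known. By a smoothness class we mean any convex set of continuous functions of polynomial growth on the line that is closed under shifting, reflecting, stretching, changing sign and adding constants. For $n$ equally spaced observations with Gaussian noise of known variance $\sigma^2$, we construct one polynomial-time detector, which is told the smallest size and spacing of the jumps of interest but not the class. It attains the minimax detection threshold of every smoothness class whose threshold is below a small multiple of $\sigma\sqrt{\log n}$, up to a factor depending only on the confidence level. The result is non-asymptotic. For classes of uniformly bounded oscillation, we describe the threshold by a logarithmic integral, up to an explicit finite-window term. We also give an optimal local polynomial order for classes defined by log-convex derivative bounds. For general classes, we show that an unweighted local polynomial fit with the best order and bandwidth can lose an arbitrarily large factor.

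## KEYWORDS

Adaptation; Discontinuities; Jumps; Local polynomial order; Minimax detection; Nonparametric regression; Twicing.

Mathematics Subject Classification: 62G08, 62G10, 62C20

## 1 INTRODUCTION

A jump in a regression curve is usually found by estimating the two one-sided limits at each point and comparing them. The estimators must average away the noise without being misled by the bending of the curve. How well both can be done depends on the smoothness of the curve between jumps, which is seldom known. This paper asks what is lost by not knowing it.

One-sided smoothers of a fixed order were studied by Müller (1992), Qiu (1994) and Loader (1996), among others. Korostelev (1987) found the minimax rate for locating a jump between Lipschitz pieces, and Spokoiny (1998) chose the window of a local polynomial fit from the data. Goldenshluger *et al.* (2006) located a jump from indirect observations for Sobolev-type and analytic classes, and Goldenshluger *et al.* (2008) treated adaptation in that model. Wu and Zhou (2019) optimized a multiscale filter of given order under dependent errors. These results concern particular classes or particular scales of classes. For an arbitrary known convex class, Donoho (1994) showed that a linear functional has a nearly minimax affine estimator. Cai and Low (2005) and Juditsky and Nemirovski (2018) considered several convex classes at once. Their bounds depend on how hard the classes are to tell apart, and on the size or structure of the collection.

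Zhang, Su and Qiu (2009) asked which polynomial order a jump detector should use. From fixed-order expansions and simulations they concluded that the answer depends on the curvature of the regression function. Behind their question lies a broader one. Is there one detector that does about as well as the best possible method, whatever form the smoothness of the curve takes?

We answer this question for equally spaced design and Gaussian noise of known variance. The smoothness classes are those described in the abstract. They form an uncountable collection that is not nested, and the pieces of the curve on the two sides of a jump may be any two members of the class. Our conclusions are as follows.

(i) One explicit detector, given the smallest size and spacing of the jumps of interest, attains the minimax detection threshold of every class whose threshold is at most a small multiple of $\sigma\sqrt{\log n}$. The factor lost does not depend on the class, the sample size, the noise level or the spacing.

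(ii) For classes of uniformly bounded oscillation, in the same range and up to a finite-window term, the threshold is determined by the logarithmic integral of the error of band-limited approximation.

(iii) For classes defined by log-convex bounds on derivatives, in the same range, an ordinary local polynomial fit of an explicit order is optimal up to such a factor.

(iv) For general classes, no choice of order and bandwidth brings the unweighted local polynomial fit within an absolute factor of the optimum.

To our knowledge these results are new, but several ingredients are borrowed. Smoothing residuals repeatedly is the twicing of Tukey (1977). Comparing smoothers through their compositions follows Goldenshluger and Lepski (2008), and our min–max rule resembles that of Juditsky and Nemirovski (2018). The grouping of flagged points is due to Qiu (1994), and the tournament that locates a jump is of the type used by Birgé (2006). Comparing smoothers by dividing their Fourier transforms goes back to Shapiro (1968); see also Boman (1980). The constants there depend on the kernels. The main step here is a comparison with absolute constants between an arbitrary one-sided kernel and a family of only polynomially many smoothers.

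Section 2 describes the detector, and Section 3 states its properties. Section 4 treats the threshold and the choice of order. Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Jump Detection by Cascaded One-Sided Kernel Smoothing

We observe

$$Y_i=f(x_i)+\sigma\varepsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n, \tag{2.1}$$

where the $\varepsilon_i$ are independent $N(0,1)$ and $\sigma>0$ is known. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We fix $\alpha\in(0,1/4]$ and write $C_\alpha$ for $C\sqrt{\log(1/\alpha)}$. An unmarked norm is the supremum norm on $\mathbb R$.

**Definition.** A *smoothness class* is a nonempty convex set $\mathcal G$ of continuous functions on $\mathbb R$, each of at most polynomial growth, such that $x\mapsto t\pm g(a+bx)$ belongs to $\mathcal G$ whenever $g\in\mathcal G$, $a,t\in\mathbb R$ and $0<|b|\le1$.

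Examples are the functions with a given modulus of continuity, balls of Hölder and Sobolev seminorms, polynomials of a given degree, and functions with prescribed bounds on any set of derivatives. Sums and intersections of smoothness classes are again smoothness classes.

Let $0<\Delta\le1/4$, with $n\Delta$ an integer. We write $f\in\mathcal F(\mathcal G,\Delta)$ if there are $J\ge0$, design points $s_1<\dots<s_J$ and $f_0,\dots,f_J\in\mathcal G$ such that, with $s_0=0$ and $s_{J+1}=1$,

$$f=f_j\ \text{ on }(s_j,s_{j+1}),\qquad s_{j+1}-s_j\ge\Delta\qquad(0\le j\le J),$$

and the jumps $d_j=f_j(s_j)-f_{j-1}(s_j)$ are nonzero. At each $s_j$, the function $f$ equals one of its one-sided limits $f_\pm(s_j)$. Derivatives may change at a jump, as in Theorem 1 of Zhang, Su and Qiu (2009).

The *detection threshold* $d^*=d^*(\mathcal G,\Delta)$ is the infimum of those $d>0$ for which some estimator $\widehat J$ satisfies

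$$P_f(\widehat J=J)\ge3/4\quad\text{for all }f\in\mathcal F(\mathcal G,\Delta)\text{ whose jumps all satisfy }|d_j|\ge d. \tag{2.2}$$

This estimator may use $\mathcal G$, $\Delta$, $d$ and $\sigma$.

We now define the smoothers. Bandwidths are integers, counted in observations. A *pass* of bandwidth $h$ is the one-sided average

$$(A_hY)_i=\sum_{l=1}^h a_{h,l}Y_{i+l},\qquad a_{h,l}=\Big(1-\frac{l-1}{h}\Big)^3-\Big(1-\frac lh\Big)^3.$$

It acts on functions by $A_hg(x)=\sum_l a_{h,l}\,g(x+l/n)$. A *cascade* is a finite multiset $\mathbf h$ of bandwidths. Each of its passes smooths the residuals left by the previous ones:

$$P_{\mathbf h}=\prod_{h\in\mathbf h}(I-A_h),\qquad \widehat f^{\,+}_{\mathbf h}(x_i)=Y_i-(P_{\mathbf h}Y)_i. \tag{2.3}$$

This estimator of $f_+(x_i)$ uses only observations strictly to the right of $x_i$. Its mirror image is denoted by $\widehat f^{\,-}_{\mathbf h}$. A cascade with $p+1$ passes reproduces polynomials of degree $p$, so it is a smoother of order $p$ in which each degree has its own bandwidth. Its worst-case bias is $B_{\mathcal G}(\mathbf h)=\sup_{g\in\mathcal G}\|P_{\mathbf h}g\|$.

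We use the following cascades. Choose a *base* $m\in\{1,2,4,\dots\}$, a *depth* $k\ge1$, and integers $t_1,\dots,t_k\ge0$ with sum at most $2k$. Take two passes of bandwidth $m$ and, for $1\le j\le k$, take $\lfloor2^jt_j/k\rfloor$ passes of bandwidth $2^jm$. Let $\mathcal H_r$ be the set of all such cascades with $8\cdot4^km\le r$. Each $\mathbf h\in\mathcal H_r$ satisfies

$$\sum_{h\in\mathbf h}h^{-1}\le4/m,\qquad\sum_{h\in\mathbf h}h<r/2. \tag{2.4}$$

It receives the penalty

$$\tau(\mathbf h)=C_0\,\sigma\sqrt{m^{-1}\log\{n/(\alpha m)\}},$$

where $C_0$ is a large absolute constant. Writing $\mathbf h\cup\mathbf h'$ for the union with multiplicities added, we define

$$\widehat f^{\,\pm}_r(x)=\min_{\mathbf h\in\mathcal H_r}\max_{\mathbf h'\in\mathcal H_r}\Big\{\widehat f^{\,\pm}_{\mathbf h\cup\mathbf h'}(x)+\tau(\mathbf h)-\tau(\mathbf h')\Big\},\qquad \widehat M_r(x)=\widehat f^{\,+}_r(x)-\widehat f^{\,-}_r(x) \tag{2.5}$$

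at design points $x\in[r/n,1-r/n]$. At other points, or if $\mathcal H_r$ is empty, we put $\widehat M_r(x)=0$.

<u>Jump Detection Procedure</u>

The inputs are the spacing $\Delta$ and the smallest jump size of interest $d$. Put $r_0=\lfloor n\Delta/4\rfloor$.

- **Step 1:** Flag the design points at which $|\widehat M_{r_0}(x)|\ge d/2$.
- **Step 2:** Divide the flagged points into groups, cutting wherever two consecutive ones are at least $\Delta/2$ apart. Let $\widehat J$ be the number of groups.
- **Step 3:** For distinct $x,y$ in a group, say that $x$ *beats* $y$ if $|\widehat M_r(x)|>|\widehat M_r(y)|$ with $r=n|x-y|$. From each group, report a point $x$ that minimizes the distance to the farthest member that $x$ does not beat. No point beats itself.

There are $\binom{3k}{k}\le8^k$ choices of $(t_j)$ at depth $k$. Hence $\mathcal H_n$ has at most $(n/m)^{3/2}$ members with base $m$, and the procedure takes polynomially many arithmetic operations.

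Some input such as $d$ is unavoidable when $\mathcal G$ is unknown, since a step agrees at the design points with a continuous function of the same oscillation.

## 3 Statistical Properties of Jump Detection by $\widehat M_r(x)$

Call a design point $x\in[r/n,1-r/n]$ *$r$-isolated* if $(x-r/n,x+r/n)$ contains no jump other than possibly $x$. For a suitable absolute constant $C$, let

$$\rho_{\mathcal G}(r)=C\min_{\mathbf h\in\mathcal H_r}\{B_{\mathcal G}(\mathbf h)+\tau(\mathbf h)\},$$

with $\rho_{\mathcal G}(r)=\infty$ if $\mathcal H_r$ is empty. This is nonincreasing in $r$. The first theorem compares the procedure with the best cascade.

**Theorem 1.** *Let $\mathcal G$ be a smoothness class and let $f\in\mathcal F(\mathcal G,\Delta)$ in model (2.1). With probability at least $1-\alpha$, all of the following hold.*

*(i) For every $r$ and every $r$-isolated point $x$,*
$$|\widehat M_r(x)-\{f_+(x)-f_-(x)\}|\le\rho_{\mathcal G}(r).$$

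*(ii) If $d>2\rho_{\mathcal G}(r_0)$, the reported points lie within $\Delta/4$ of distinct true jumps, and every jump $s_j$ with $|d_j|\ge d$ has such a reported point $\widehat s_j$.*

*(iii) For the jumps in (ii) with $|d_j|\ge d$, we have $|\widehat s_j-s_j|<r/n$ whenever $|d_j|>2\rho_{\mathcal G}(r)$.*

The next theorem is the main result. It says that the best cascade is, up to a constant, as good as any method at all.

**Theorem 2.** *There are absolute constants $c$ and $C$ such that, for all $n$, $\sigma$, $\Delta$ and every smoothness class $\mathcal G$ with*

$$d^*(\mathcal G,\Delta)\le c\,\sigma\sqrt{\log n}, \tag{3.1}$$

*we have*

$$\tfrac12\,d^*(\mathcal G,\Delta)\le\rho_{\mathcal G}(r_0)\le C\sqrt{\log(1/\alpha)}\;d^*(\mathcal G,\Delta).$$

Combining the two theorems gives the following.

**Corollary 3.1.** *Let $\mathcal G$ be any smoothness class satisfying (3.1) and $C_\alpha d^*(\mathcal G,\Delta)\le d$. If $f\in\mathcal F(\mathcal G,\Delta)$ and all $|d_j|\ge d$, then with probability at least $1-\alpha$ the procedure gives $\widehat J=J$. On the same event, $|\widehat s_j-s_j|<\delta/4$ for every $\delta\le\Delta$, with $n\delta$ an integer, such that $d^*(\mathcal G,\delta)\le\min\{|d_j|/C_\alpha,\ c\sigma\sqrt{\log n}\}$.*

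Thus, in the range (3.1), if any method designed for $\mathcal G$ can count jumps of size $d/C_\alpha$, the procedure counts jumps of size $d$ without knowing $\mathcal G$.

Condition (3.1) excludes classes whose threshold is comparable with, or larger than, the largest single noise term. Some restriction of this kind is necessary. Let $N=n\Delta-1$ be large and $\nu=\lfloor N/10\rfloor$. By (E.1) in the Appendix, some polynomial of degree $\nu$ is bounded by 1 at the design points inside $(\Delta,2\Delta)$ and exceeds $e^{cN}$ in modulus at both ends. Set to zero outside this interval, it has two very large jumps, yet it gives the same data as a continuous function bounded by 1. As $\sigma\to0$, the threshold of the polynomials of degree at most $\nu$ tends to zero. The threshold of the functions within 1 of a constant stays below an absolute constant. No detector can be within an absolute factor of both.

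## 4 The Detection Threshold and Order Selection

Define

$$W(d)=\frac{nd^2/\sigma^2}{\log(e+nd^2/\sigma^2)}.$$

This is roughly the number of blocks into which the sample can be cut while keeping the noise in every block mean below $d$. The next theorem compares it with a quantity that depends only on the class and on $d$.

Let $\mathcal B_\omega$ be the set of bounded continuous functions with spectrum in $[-\omega,\omega]$, and put

$$E(\omega)=\sup_{g\in\mathcal G}\inf_{u\in\mathcal B_\omega}\|g-u\|,\qquad S(d)=\int_0^\infty\log^+\frac{E(\omega)}{d}\,d\omega.$$

Thus $E(0)$ is half the largest oscillation in $\mathcal G$.

**Theorem 3.** *Let $\mathcal G$ be a smoothness class with $E(0)<\infty$.*

*(i) If $d\ge Cd^*$, then $S(d)+\Delta^{-1}\le W(d)$.*

*(ii) If $d\le c\sigma\sqrt{\log n}$ and $S(d)+\Delta^{-1}\log^2\{e+E(0)/d\}\le W(d)$, then $d^*\le Cd$.*

When the second term in (ii) is not dominant and $d\le c\sigma\sqrt{\log n}$, the equation $S(d)=W(d)$ therefore gives the threshold up to absolute constants. The integral is a minimax counterpart of the logarithmic integral in the Szegő–Kolmogorov theory of prediction. For fixed $\mathcal G$, $\sigma$ and $\Delta$, Theorem 3 gives the following orders as $n\to\infty$.

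| $E(\omega)$ | Type of smoothness | Order of $d^*$ |
|---|---|---|
| $1/\log(e+\omega)$ | logarithmic | $1/\log n$ |
| $(1+\omega)^{-s}$, $s>0$ | Hölder | $(\log n/n)^{s/(2s+1)}$ |
| $\exp(-\omega^{1/\gamma})$, $\gamma\ge1$ | Gevrey; analytic if $\gamma=1$ | $\{(\log n)^{1+\gamma}\log\log n/n\}^{1/2}$ |

In the cascade built in the proof, amplitudes enter the number of passes only through logarithms of their ratios to the jump size. This agrees with the finding of Zhang, Su and Qiu (2009) that the best order rises with curvature, but slowly.

We now turn to their criterion $M_p(x)$, with uniform weights. It is the difference between the values at $x$ of the least squares polynomials of degree $p$ fitted to the $N$ observations on each side of $x$.

Suppose first that $\mathcal G=\{g:\|g^{(q)}\|\le L_q\text{ for all }q\ge1\}$, where $L_q\in(0,\infty]$, $L_1<\infty$, and $L_q=\infty$ imposes no condition. Put $\mu_q=L_{q+1}/L_q$, with $\mu_q=\infty$ if $L_{q+1}=\infty$.

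**Theorem 4.** *There are absolute constants $C_3$ and $c_3$ with the following property. Let $\mathcal G$ be as above, with $\mu_q$ nondecreasing, and let $d^*<d\le c\sigma\sqrt{\log n}$. Let $p+1$ be the smallest integer $q\ge1$ such that*

$$q\mu_q\ge W(d)\qquad\text{or}\qquad q\ge C_3\sqrt{\Delta W(d)},$$

*and let $N=\lfloor c_3n(p+1)^2/W(d)\rfloor$. Then $N<r_0$. For $f\in\mathcal F(\mathcal G,\Delta)$, with probability at least $1-\alpha$,*

$$|M_p(x)-\{f_+(x)-f_-(x)\}|\le C_\alpha d\quad\text{at all }r_0\text{-isolated points }x.$$

With $d=2d^*$, Steps 1 and 2 applied to this $M_p$ count jumps of size $C_\alpha d^*$. For general classes a single fit is not enough.

**Theorem 5.** *Let $\mathcal G$ consist of all sums of a polynomial of degree at most $\nu$ and a function with Lipschitz constant at most 1. Let $\sigma=1$ and $\Delta=1/4$, and let $n\ge n_0(\nu)$ be a multiple of 4. For all $0\le p<N\le n/4$ there is an $f\in\mathcal G$, without jumps, such that*

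$$P_f\Big(\max_x|M_p(x)|\ge c\,\nu^{1/4}d^*\Big)\ge\frac12.$$

Any threshold for $M_p$ that keeps the false alarm probability below $1/2$ must therefore be at least $c\nu^{1/4}d^*$. The polynomial component calls for a high order on a long window, and the Lipschitz component for a low order on a short one. A cascade supplies both.

## 5 Concluding Remarks

In model (2.1) and in the range (3.1), ignorance of the smoothness class costs only a constant factor in the detectable jump size. What has to be chosen is, in general, an order for each scale, and the rule (2.5) makes this choice from the data.

Several limitations should be noted. The constants have not been optimized and are large, and we make no claim about numerical performance. The classes consist of functions on the whole line. If the curve is known to be one member of $\mathcal G$ plus a step function, the upper bounds still hold, but we do not claim that they are optimal in that smaller model. The location bound in Corollary 3.1 is not claimed to be minimax. Irregular designs, dependent errors and unknown spacing remain open.

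# APPENDIX

## A Proof of Theorem 1

Write $\widehat f^{\,+}_{\mathbf h}(x_i)=\sum_lK_lY_{i+l}$, with $K_l=0$ for $l\le0$.

**Lemma 1.** *Let $m\ge1$ and $\sum_{h\in\mathbf h}h^{-1}\le8/m$. Then*

$$\sum_lK_l^2\le C/m,\qquad\sum_l(K_{l+t}-K_l)^2\le Ct/m^2\quad(t=1,2,\dots).$$

*If $\mathbf h$ also contains two passes of bandwidth $m$, then $\sum_l|K_l|\le C$.*

*Proof.* Let $A(x)=3(1-x)^2$ on $[0,1]$ and $\widehat A(\omega)=\int_0^1A(x)e^{i\omega x}dx$. We first show that $|1-\widehat A|\le1$. For $|\omega|\le4$, we have $|1-\widehat A(\omega)|\le|\omega|\int xA(x)dx=|\omega|/4$. In general,

$$1-\widehat A(\omega)=\Big(1-\frac{3i}\omega-\frac6{\omega^2}+\frac{6i}{\omega^3}\Big)-\frac{6ie^{i\omega}}{\omega^3}.$$

The bracket has squared modulus $1-3\omega^{-2}+36\omega^{-6}$. For $|\omega|\ge4$ this is at most $(1-6|\omega|^{-3})^2$, which proves the claim.

Let $\widehat a_h(\theta)=\sum_la_{h,l}e^{il\theta}$ for $|\theta|\le\pi$. Here $a_{h,l}=\{3(h-l)^2+3(h-l)+1\}/h^3$ for $1\le l\le h$, and $a_{h,l}=0$ otherwise. The first differences of $a_{h,l}$ and the second differences of $la_{h,l}$ have absolute sums at most $C/h$. Summation by parts gives

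$$|\widehat a_h(\theta)|\le\frac C{h|\theta|},\qquad|\widehat a_h'(\theta)|\le\frac C{h\theta^2}. \tag{A.1}$$

The step function equal to $ha_{h,l}$ on $((l-1)/h,l/h]$ is within $3/h$ of $A$ in $L_1$. Its transform at $h\theta$ is $\widehat a_h(\theta)(1-e^{-i\theta})/(i\theta)$. Hence

$$|\widehat a_h(\theta)-\widehat A(h\theta)|\le3/h+|\theta\,\widehat a_h(\theta)|/2\le C/h,$$

and so $|1-\widehat a_h|\le1+C/h$.

It follows that every subproduct of $P(\theta)=\prod_{h\in\mathbf h}\{1-\widehat a_h(\theta)\}=1-\sum_lK_le^{il\theta}$ is bounded by an absolute constant. Telescoping, the product rule and (A.1) give

$$|1-P(\theta)|\le C\min\{1,(m|\theta|)^{-1}\},\qquad|P'(\theta)|\le C/(m\theta^2). \tag{A.2}$$

The first two assertions follow from Parseval's identity and $|e^{it\theta}-1|\le\min(2,t|\theta|)$.

For the last, write $P=(1-\widehat a_m)^2\widetilde P$. Apply (A.2) to $\widetilde P$, and use $|1-\widehat a_m|\le m|\theta|$ and $|\widehat a_m'|\le m$. This gives $|P'|\le Cm$. Together with (A.2), it yields $\sum l^2K_l^2=(2\pi)^{-1}\int|P'|^2\le Cm$. By the Cauchy–Schwarz inequality,

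$$\Big(\sum_l|K_l|\Big)^2\le\sum_{l\ge1}(1+l^2/m^2)^{-1}\sum_l(1+l^2/m^2)K_l^2\le C.\qquad\square$$

We also use a standard Gaussian bound. Suppose a centered Gaussian sequence has $\mathbb EZ_i^2\le s^2$ and $\mathbb E(Z_i-Z_{i'})^2\le s^2|i-i'|/b$. Then, on any block of at most $\lceil b\rceil$ consecutive indices,

$$P\big(\max|Z_i|>Cs\sqrt u\big)\le e^{-u},\qquad u\ge1. \tag{A.3}$$

Indeed, Sudakov–Fernique comparison with Brownian motion bounds the expected maximum by $Cs$, and Gaussian concentration gives the tail.

*Part (i).* Let $\mathbf h,\mathbf h'\in\mathcal H_n$, and let $m$ be the smaller of their bases. By (2.4) and Lemma 1, the noise in $\widehat f^{\,\pm}_{\mathbf h\cup\mathbf h'}$ satisfies (A.3) with $s=C\sigma/\sqrt m$ and $b=m$. For given $m$ there are at most $C(n/m)^4$ choices of pair, block and side. Take $u=5\log(n/m)+\log(1/\alpha)+C$ and sum over these choices and over $m$. If $C_0$ is large enough, then with probability at least $1-\alpha$ every such noise term is at most $\tau(\mathbf h)+\tau(\mathbf h')$ in modulus. We work on this event.

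Let $x$ be $r$-isolated and $\mathbf h,\mathbf h'\in\mathcal H_r$. By (2.4), $\widehat f^{\,+}_{\mathbf h\cup\mathbf h'}(x)$ uses a single piece $g\in\mathcal G$, and $g(x)=f_+(x)$. Its bias is $-P_{\mathbf h}P_{\mathbf h'}g(x)$. The two operators commute, and each has norm at most $C$ by Lemma 1. Thus

$$|\widehat f^{\,+}_{\mathbf h\cup\mathbf h'}(x)-f_+(x)|\le C\min\{B_{\mathcal G}(\mathbf h),B_{\mathcal G}(\mathbf h')\}+\tau(\mathbf h)+\tau(\mathbf h').$$

Fix $\mathbf h^*\in\mathcal H_r$. Taking $\mathbf h=\mathbf h^*$ in (2.5) bounds $\widehat f^{\,+}_r(x)$ from above, and taking $\mathbf h'=\mathbf h^*$ bounds it from below. We obtain

$$|\widehat f^{\,+}_r(x)-f_+(x)|\le CB_{\mathcal G}(\mathbf h^*)+2\tau(\mathbf h^*).$$

The left side is treated in the same way, since $\mathcal G$ is closed under reflection.

*Part (ii).* By (i), every flagged point is at distance less than $r_0/n\le\Delta/4$ from a jump, and every jump with $|d_j|\ge d$ is flagged. Flagged points near the same jump are less than $\Delta/2$ apart. Those near different jumps are more than $\Delta/2$ apart. The groups therefore correspond to distinct jumps.

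*Part (iii).* Let $y$ be in the group of $s_j$, with $r'=n|y-s_j|\ge r$. Both points are $r'$-isolated, so

$$|\widehat M_{r'}(s_j)|\ge|d_j|-\rho_{\mathcal G}(r)>\rho_{\mathcal G}(r)\ge|\widehat M_{r'}(y)|.$$

Hence $s_j$ beats $y$, and $y$ does not beat $s_j$. The distance minimized in Step 3 is less than $r/n$ at $s_j$ and at least $r/n$ at every such $y$. $\square$

## B Proof of Theorem 2

Theorem 1(ii) gives $d^*\le2\rho_{\mathcal G}(r_0)$ for every class. For the converse, we show that any successful detector yields a good one-sided kernel (Lemma 2). Such a kernel forces a decomposition of the class (Lemma 3), and the decomposition yields a good cascade (Lemma 4).

Fix a smooth probability density $w$ supported in $[1/4,1/2]$. For a locally square integrable function $g$, put $\bar g(x)=\int g(bx)w(b)\,db$. For $x>0$ this equals $x^{-1}\int g(y)w(y/x)\,dy$, so the Cauchy–Schwarz inequality gives

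$$|\bar g(x)|^2+|x\bar g'(x)|^2\le\frac Cx\int_{x/4}^{x/2}|g|^2. \tag{B.1}$$

**Lemma 2.** *There is an absolute constant $C_1\ge2$ with the following property. Let $d>d^*$, $\beta=5d$ and $V=C_1W(d)$. Then some real $K\in L_2[0,\Delta]$ satisfies*

$$\|K\|_2^2\le V,\qquad\Big|g(0)-\int_0^\Delta Kg\Big|\le\beta\quad\text{for all }g\in\mathcal G. \tag{B.2}$$

Since $\mathcal G$ contains all constants, (B.2) forces $\int K=1$, and so $V\Delta\ge1$. In particular $d^*>0$.

*Proof.* Write $z=nd^2/\sigma^2$, $\ell=\log(e+z)$ and $W=z/\ell$. Let $\epsilon^2=\kappa\sigma^2\ell/n=\kappa d^2/W$, where $\kappa$ is a small absolute constant. We claim that

$$g\in\mathcal G,\quad\|g\|_{L_2[0,\Delta]}\le\epsilon\quad\Longrightarrow\quad g(0)\le5d. \tag{B.3}$$

Suppose that $g$ violates this. Put $u=\{\bar g-\bar g(\cdot+1/W)\}/2$ if $1/W\le\Delta$, and $u=\bar g/2$ otherwise. In the first case, (B.1) gives $|\bar g(1/W)|\le C\sqrt\kappa\,d\le d$. In both cases, therefore, $u(0)>2d$, and by (B.1),

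$$|u(x)|\le C\epsilon\min(x^{-1/2},W^{-1}x^{-3/2}),\qquad0<x\le\Delta.$$

For sums over $0<x_i<\Delta$, we have

$$\sum|u(x_i)|\le Cn\epsilon W^{-1/2},\qquad\sum u(x_i)^2\le Cn\epsilon^2. \tag{B.4}$$

The first bound follows by integrating the decreasing majorant above. For the second, sum (B.1) over the points $x_i$, or over the points $x_i+1/W$. For each $y>0$, the reciprocals of those points that lie in $[2y,4y]$ add up to at most $2n$, which gives the bound.

Let $v(x)=\{u(x)\pm u(\Delta-x)\}/2$, with the sign chosen so that $|v(0)|=|v(\Delta)|>d$. Then $v$ also satisfies (B.4). For each design point $s\in[1/4,1/2]$, let

$$F_s(x)=v(x-s)\,I(s<x<s+\Delta).$$

There are $N\ge n/8$ such points. Let $\langle\cdot,\cdot\rangle$ be the sum of products over the design. The chi-square divergence of the uniform mixture of the laws $P_{F_s}$ from $P_0$ is

$$\chi^2=N^{-2}\sum_{s,t}\big\{\exp(\langle F_s,F_t\rangle/\sigma^2)-1\big\}.$$

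By (B.4), $|\langle F_s,F_t\rangle|\le C\kappa\ell\sigma^2$ and $\sum_t|\langle F_s,F_t\rangle|\le Cn^2\epsilon^2/W$. Since $e^y-1\le|y|e^{|y|}$,

$$\chi^2\le C\kappa\,\ell\min(1,\ell/z)\,(e+z)^{C\kappa}.$$

For small $\kappa$, this is at most $1/2$ for all $z>0$.

Replacing the integral that defines $\bar g$ by convex combinations shows that $v$ is a pointwise limit of members of $\mathcal G$. Only finitely many values of $v$ are involved. We may therefore replace $v$ by a member of $\mathcal G$ for which $|v(0)|>d$, $|v(\Delta)|>d$ and $\chi^2<1$. Each $F_s$ then lies in $\mathcal F(\mathcal G,\Delta)$ and has two jumps larger than $d$. The mixture is at total variation distance less than $1/2$ from $P_0$, under which $J=0$. This contradicts (2.2) and proves (B.3).

We finish with the duality argument of optimal recovery (cf. Donoho 1994). In $L_2[0,\Delta]\times\mathbb R$, the convex set $\{(g,g(0)):g\in\mathcal G\}$ is disjoint from the open convex set $\{(u,t):\|u\|_2<\epsilon,\ t>\beta\}$. Some functional $(u,t)\mapsto at-\int Ku$ is thus at most $\gamma$ on the first set and greater than $\gamma$ on the second. Since $0\in\mathcal G$, we have $\gamma\ge0$. Taking $u=0$ shows that $a>0$, so we may assume $a=1$. Then $0\le\gamma\le\beta-\epsilon\|K\|_2$. As $\mathcal G=-\mathcal G$, this gives (B.2) with $C_1=25/\kappa$. $\square$

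For $V\ge1/\Delta$, let $k\ge0$ be the smallest integer with $4^k\ge V\Delta$. We say that $\mathcal G$ has a *$(\beta,V)$-decomposition with constant $C_2$* if there are integers $p_0,\dots,p_k\ge1$ with $\sum_j2^{-j}p_j\le C_2$ such that every $g\in\mathcal G$ can be written as

$$g=g_*+\sum_{j=0}^kg_j,\qquad\|g_*\|\le C_2\beta,\qquad\|g_j^{(p_j)}\|\le\beta2^{-j}(C_22^{-j}V)^{p_j}. \tag{B.5}$$

**Lemma 3.** *If (B.2) holds, then $\mathcal G$ has a $(\beta,V)$-decomposition with an absolute constant.*

*Proof.* Rescale the line so that $V=1$. The support of $K$ is then contained in $[0,D]$, where $D$ is the original value of $V\Delta$ and $1\le D\le4^k$. Define

$$\widetilde K(x)=\int b^{-1}K(x/b)w(b)\,db,\qquad G(z)=1-\int_0^D\widetilde K(x)e^{izx}dx.$$

Then $\|\widetilde K\|_2\le2$. The function $G$ is entire and bounded in the upper half-plane, and $|G|$ is even on $\mathbb R$. Applying (B.1) to the Fourier transform of $K$ gives

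$$|1-G(\omega)|+|\omega G'(\omega)|\le C|\omega|^{-1/2},\qquad\omega\in\mathbb R\setminus\{0\}. \tag{B.6}$$

Fix an absolute $R\ge8$ such that $|G(\omega)|\ge1/2$ for real $|\omega|\ge R/2$. Also $|1-G(iR)|\le2(2R)^{-1/2}\le1/2$.

For a symbol $\mu$, let $g\mapsto\mu[g]$ be the convolution that multiplies $e^{i\omega x}$ by $\mu(\omega)$. Let $\|\mu\|_*$ be the $L_1$ norm of its kernel. If $\mu$ is smooth and supported in $[-a,a]$, the kernel is a Schwartz function and acts on functions of polynomial growth. In that case the Cauchy–Schwarz inequality and Parseval's identity give

$$\|\mu\|_*\le C(\|\mu\|+a\|\mu'\|). \tag{B.7}$$

Put $G_b(\omega)=G(b\omega)$. By (B.2) and the invariance of $\mathcal G$,

$$\|G_b[g]\|\le\beta,\qquad g\in\mathcal G,\quad0<b\le1. \tag{B.8}$$

Fix a smooth, real, even function $\phi$, equal to 1 on $[-1/2,1/2]$ and supported in $[-1,1]$. For $j\in\mathbb Z$, put

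$$\omega_j=2^{-j}R,\qquad\phi_j=\phi(\cdot/\omega_j),\qquad\psi_j=\phi_j-\phi_{j+1}.$$

Thus $\psi_j$ is supported in $\omega_j/4\le|\omega|\le\omega_j$. Let $\lambda_j$ be the mean of $\log^+(1/|G|)$ over $I_j=[\omega_j/8,\omega_j/4]$.

*Step 1: $G$ is rarely small.* The Poisson inequality for bounded analytic functions in the upper half-plane gives

$$-\log2\le\log|G(iR)|\le\frac1\pi\int\frac{R\log|G(\omega)|}{R^2+\omega^2}\,d\omega.$$

The positive part of the integral is at most $C$, by (B.6) and $\log^+|G|\le|1-G|$. Hence $\int_0^R\log^+(1/|G|)\le C$, and

$$\sum_{j\ge0}2^{-j}\lambda_j\le C. \tag{B.9}$$

*Step 2: the lowest frequencies.* We show that

$$\lambda_j\le C2^k(1+j-k)\quad\text{for }j\ge k, \tag{B.10}$$

and that the zero of $G$ at the origin has order at most $C2^k$.

On $|z|\le1$ we have $|G(\omega_kz)|\le1+2\sqrt D\,e^{\omega_kD}\le e^{C2^k}$. With this constant, let $U(z)=C2^k-\log|G(\omega_kz)|$. Then $U\ge\log^+(1/|G(\omega_kz)|)$. By (B.9), $\lambda_k\le C2^k$, so $U(z_0)\le C2^k$ at some $z_0\in[1/8,1/4]$. The Poisson–Jensen formula gives

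$$U(z)=H(z)+\sum_\zeta\log\Big|\frac{1-\bar\zeta z}{z-\zeta}\Big|,$$

where $H\ge0$ is harmonic and $\zeta$ runs over the zeros of $G(\omega_k\,\cdot)$ in the unit disc, with multiplicity. All terms are nonnegative.

By Harnack's inequality, $H$ and the terms with $|\zeta|\ge1/2$ add up to at most $CU(z_0)$ on $|z|\le1/4$. Each remaining term is at least $\log(3/2)$ at $z_0$, so there are at most $C2^k$ of them. This bounds the order of the zero at the origin. Each of these terms is at most $\log(2/|z-\zeta|)$. Its mean over $I_j/\omega_k$, an interval of length $2^{k-j}/8$, is at most $C(1+j-k)$. This proves (B.10).

*Step 3: the high frequencies.* For $j<0$, (B.6) and (B.7) give $\|\psi_j(1/G-1)\|_*\le C\omega_j^{-1/2}$. Therefore the symbols

$$\frac{\phi_{-l}-\phi_0}{G}=\phi_{-l}-\phi_0+\sum_{j=-l}^{-1}\psi_j(1/G-1)$$

have norms bounded by $C$, uniformly in $l\ge1$. By (B.8), $\|(\phi_{-l}-\phi_0)[g]\|\le C\beta$. Since $\phi_{-l}[g]\to g$ pointwise, the function $g_*=g-\phi_0[g]$ satisfies $\|g_*\|\le C\beta$.

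*Step 4: one band.* Let $j\ge0$ and $\Phi(\omega)=\int_{1/8}^1|G(b\omega)|^2db$. On the support of $\psi_j$, the interval $[|\omega|/8,|\omega|]$ contains $I_j$. Jensen's inequality then gives $\Phi\ge e^{-2\lambda_j}/8$ there. On the same set, for $1/8\le b\le1$, (B.6) gives

$$|G_b|+\omega_j|G_b'|\le C2^{j/2},\qquad\Phi+\omega_j|\Phi'|\le C2^j.$$

By (B.7), $\|\psi_j\overline{G_b}/\Phi\|_*\le C4^je^{4\lambda_j}$. Now

$$\psi_j=\int_{1/8}^1\frac{\psi_j\overline{G_b}}{\Phi}\,G_b\,db,$$

so (B.8) yields

$$\|\psi_j[g]\|\le C\beta4^je^{4\lambda_j}. \tag{B.11}$$

*Step 5: the decomposition.* We use Bernstein's inequality, $\|u^{(p)}\|\le\omega^p\|u\|$ for $u\in\mathcal B_\omega$. For $0\le j<k$, take $g_j=\psi_j[g]$ and $p_j=\lceil4\lambda_j+3j+C\rceil$. Then (B.11) gives $\|g_j^{(p_j)}\|\le\beta2^{-j}(e\omega_j)^{p_j}$.

Take $g_k=\phi_k[g]$ and $p=p_k=\lceil C'2^k\rceil$, where $C'$ is a large absolute constant. By Step 2, $(i\omega)^p/G(\omega)$ is analytic near the origin and vanishes there. By (B.7), $\|(i\omega)^p\phi_l/G\|_*\to0$ as $l\to\infty$, so $\|\phi_l[g]^{(p)}\|\to0$ by (B.8). Since $\phi_k=\sum_{j=k}^{l-1}\psi_j+\phi_l$, (B.10) and (B.11) give

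$$\|g_k^{(p)}\|\le C\beta\,\omega_k^p\,4^ke^{C2^k}\sum_{i\ge0}\big(4e^{C2^k}2^{-p}\big)^i\le\beta2^{-k}(e\omega_k)^p$$

when $C'$ is large. Finally, $\sum_{j\le k}2^{-j}p_j\le C$ by (B.9). Undoing the rescaling gives (B.5). $\square$

**Lemma 4.** *Suppose that $\mathcal G$ has a $(\beta,V)$-decomposition with constant $C_2$. There are $c_1$ and $C$, depending only on $C_2$, such that $V\le c_1n$ implies*

$$\rho_{\mathcal G}(r_0)\le C\Big\{\beta+\sigma\sqrt{V\log(V/\alpha)/n}\Big\}.$$

*Proof.* Suppose that integers $p_1',\dots,p_{k'}'\ge0$ satisfy $\sum_j2^{-j}p_j'\le1$. Then the integers $t_j=\lceil k'2^{-j}p_j'\rceil$ have sum at most $2k'$. Hence, for any base $m$, one of the cascades of depth $k'$ in Section 2 has at least $p_j'$ passes of bandwidth $2^jm$ for each $j$.

Choose an integer $a\ge1$ with $2^a\ge C_2$, put $c_1=2^{-7}4^{-a}$, and let $m$ be the largest power of two not exceeding $c_1n/V$. Take $k'=k+a$ and $p'_{j+a}=p_j$, with the other $p_j'$ equal to zero. The resulting cascade $\mathbf h$ has at least $p_j$ passes of bandwidth $h_j=2^{j+a}m$. Since $4^k\le4V\Delta$, we have $8\cdot4^{k+a}m\le n\Delta/4$, so $\mathbf h\in\mathcal H_{r_0}$.

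The operator $I-A_h$ commutes with differentiation, and $\|(I-A_h)u\|\le(h/n)\|u'\|$. Therefore

$$\|(I-A_{h_j})^{p_j}g_j\|\le\beta2^{-j}(C_22^amV/n)^{p_j}\le\beta2^{-j}.$$

The remaining passes of $\mathbf h$ include the two of bandwidth $m$, so their product has norm at most $C$ by Lemma 1. The same lemma gives $\|P_{\mathbf h}g_*\|\le C\beta$. Summing over the components, we get $B_{\mathcal G}(\mathbf h)\le C\beta$. The bound on $\tau(\mathbf h)$ follows from $n/m\le2V/c_1$. $\square$

We record one elementary fact. For every $c'>0$ there is $c>0$ such that

$$d\le c\sigma\sqrt{\log n}\quad\Longrightarrow\quad W(d)\le c'n. \tag{B.12}$$

Indeed, $W(d)\le z=nd^2/\sigma^2$. If $z>c'n$, then $\log n/\log(e+z)$ is bounded in terms of $c'$, and $W(d)\le c^2n\log n/\log(e+z)$.

To prove Theorem 2, apply Lemmas 2, 3 and 4 with $d=2d^*$. The condition $V\le c_1n$ holds by (3.1) and (B.12). Since $V=C_1W(d)$ and $\log(V/\alpha)\le C\log(e+z)\log(1/\alpha)$, Lemma 4 gives $\rho_{\mathcal G}(r_0)\le C_\alpha d$. $\square$

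## C Proof of Theorem 3

*Part (i).* Apply Lemma 2 with $2d^*$ in place of $d$, and use the notation of Lemma 3. By Step 3 and (B.11), the approximation $\phi_j[g]$ shows, in the original units, that

$$E(\omega_jV)\le C\beta4^j\exp\Big(4\sum_{0\le l<j}\lambda_l\Big),\qquad j\ge0.$$

The function $E$ is nonincreasing. For $d\ge C\beta$, the integrand of $S(d)$ vanishes beyond $\omega_0V$, and (B.9) gives

$$S(d)\le\sum_{j\ge1}\omega_jV\Big(j\log4+4\sum_{0\le l<j}\lambda_l\Big)\le CV.$$

Since $1/\Delta\le V$, we obtain $S(d)+1/\Delta\le CW(2d^*)$. For $t\ge1$ we have $W(2td^*)\ge t^2W(2d^*)/(1+2\log t)$. The assertion follows when $d/d^*$ exceeds a large absolute constant.

*Part (ii).* Put $V=W(d)$, so that $V\Delta\ge1$, and define $k$ as before (B.5). The hypothesis gives $E(0)\le d\,e^{2^k}$. Use the symbols $\phi_j$ and $\psi_j$ with $\omega_jV$ in place of $\omega_j$. Put $\eta_j=\log^+\{E(\omega_jV/8)/d\}$. By monotonicity, $\sum_{j\ge0}\eta_j\omega_jV/16\le S(d)\le V$, so $\sum_{j\ge0}2^{-j}\eta_j\le2$.

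The operator $\phi_j[\cdot]$ has norm at most $C$ and reproduces $\mathcal B_{\omega_jV/4}$. Hence

$$\|g-\phi_0[g]\|\le Cd,\qquad\|\psi_j[g]\|\le Cd\,e^{\eta_j},$$

and $\phi_k[g]$ is within $Cd\,e^{2^k}$ of a constant. Take $p_j=\lceil\eta_j+j+C\rceil$ for $j<k$, and $p_k=\lceil2^k+k+C\rceil$. Bernstein's inequality gives a $(d,V)$-decomposition with an absolute constant. By (B.12) and Lemma 4 with $\alpha=1/4$, we get $d^*\le2\rho_{\mathcal G}(r_0)\le Cd$. $\square$

## D Proof of Theorem 4

Write $q=p+1$ and $W=W(d)$, and take $\beta$ and $V=C_1W$ from Lemma 2. Since $V\Delta\ge1$, we have $q\le C\sqrt{\Delta W}\le C2^k$. We first prove that

$$L_q\le\beta(CW/q)^q. \tag{D.1}$$

Rescale so that $V=1$, as in Lemma 3. Then $W=1/C_1\le1/2$. Let $\Lambda(\omega)=\inf_{l\ge1}L_l\omega^{-l}$, which is nonincreasing. The function $x\mapsto\Lambda(\omega)\cos\omega x$ belongs to $\mathcal G$, so (B.8) gives $\Lambda(\omega)|G(\omega)|\le\beta$.

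Put $\xi=\min(\mu_q,2W/q)\le1/q$. If $q>1$, the minimality of $q$ gives $\mu_{q-1}<W/(q-1)\le2W/q$. Thus $\mu_{q-1}\le\xi\le\mu_q$, with $\mu_0=0$, and so $\Lambda(\xi)=L_q\xi^{-q}$. Choose $j\ge0$ with $\omega_j/4\le\xi<\omega_j/2$. Some $\omega\in I_j$ has $|G(\omega)|\ge e^{-\lambda_j}$, and $\omega\le\xi$. Hence

$$L_q\le\beta\xi^qe^{\lambda_j}.$$

If $q\mu_q\ge W$, then $\xi\ge c/q$, and (B.9) gives $\lambda_j\le C2^j\le Cq$. This proves (D.1) in that case. Otherwise the second condition defining $q$ holds, so $q\ge cC_32^k$. By (B.9) and (B.10), with constants not depending on $C_3$,

$$\lambda_j\le C2^k\big\{1+\log^+(2^{-k}/\xi)\big\}\le q\big\{1+\log^+(2^{-k}/\xi)\big\}$$

once $C_3$ is large. Then $\xi^qe^{\lambda_j}\le\{e\max(\xi,2^{-k})\}^q\le(C/q)^q$, which again proves (D.1).

Return to the original units. Choosing $c_3$ small, and then $c$ small by (B.12), gives $16q^2\le N\le n\Delta/8$. In particular $N<r_0$.

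The weights of the one-sided fit are $K_l=Q(l)$ for $1\le l\le N$, where $Q$ is a polynomial of degree at most $p$. Since the fit reproduces $Q$, we have $\sum K_l^2=Q(0)$. Let $M=\max_{[0,N]}|Q|$. Markov's inequality for polynomials gives $|Q'|\le2q^2M/N$ on $[0,N]$. Hence $|K_l|\ge M/2$ for at least $N/(8q^2)$ indices. With $m=N/q^2$, it follows that $M^2m/32\le\sum K_l^2\le M$, so

$$\sum K_l^2\le M\le32/m,\qquad\sum|K_l|\le6q.$$

By Taylor's theorem and (D.1), the bias on each side is at most

$$6qL_q(N/n)^q/q!\le6q\beta(Cc_3)^q\le C\beta$$

for small $c_3$.

The polynomial $Q$ has at most $q$ monotone pieces, so the sequence $K$, extended by zero, has total variation at most $CqM$. Thus $\sum_l(K_{l+t}-K_l)^2\le Cqt/m^2$. Apply (A.3) with $s=C\sigma/\sqrt m$ and $b=m/q$. Since $n/m\le CW$, there are at most $CqW\le CW^{3/2}$ blocks. With probability at least $1-\alpha$, the noise is everywhere at most $C\sigma\sqrt{W\log(CW/\alpha)/n}\le C_\alpha d$. $\square$

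## E Proof of Theorem 5

We may assume $\nu\ge1$. Take a base $m$ within a factor 2 of $n^{2/3}(\log n)^{1/3}$. By the first paragraph of the proof of Lemma 4, there is a cascade, of depth depending only on $\nu$, with a pass of bandwidth $2m$ and more than $\nu$ passes in all. It lies in $\mathcal H_{r_0}$ for large $n$. It annihilates the polynomial component, and by Lemma 1 its bias on the Lipschitz component is at most $Cm/n$. Theorem 1 with $\alpha=1/4$ gives

$$d^*\le C(\log n/n)^{1/3}.$$

Let $K_1,\dots,K_N$ be the weights of the one-sided fit of order $p$. They change sign at most $p$ times. By Descartes' rule of signs for exponential sums, the only real zeros of $s\mapsto\sum_lK_ll^s$ are $1,\dots,p$. If $p\le\nu-2$, let $s$ be the odd member of $\{p+1,p+2\}$. Multiples of $(\cdot-x)^s$ then make $|\mathbb EM_p(x)|$ arbitrarily large. We may therefore assume $p+1\ge\nu$.

Let $\pi_0,\dots,\pi_{N-1}$ be the orthonormal polynomials for counting measure on $\{0,\dots,N-1\}$. These are the discrete Chebyshev polynomials (Szegő 1975, Section 2.8), and they satisfy

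$$\pi_j(0)^2=\frac{2j+1}N\prod_{l=1}^j\frac{N-l}{N+l},\qquad\pi_j(-1)^2=\pi_j(N)^2=\frac{2j+1}N\prod_{l=1}^j\frac{N+l}{N-l}. \tag{E.1}$$

Hence $v=\sum_lK_l^2=\sum_{j\le p}\pi_j(-1)^2\ge(p+1)^2/N$.

Put $T_j=\sum_{l>j}K_l$ for $0\le j<N$. For any sequence $(u_j)$,

$$\sum_lK_lu_l-u_0=\sum_jT_j(u_{j+1}-u_j). \tag{E.2}$$

So $T$ is a polynomial of degree at most $p+1$ that is orthogonal to all polynomials of degree less than $p$. It lies in the span of $\pi_p$ and $\pi_{p+1}$, the latter being omitted if $N=p+1$. Since $T_0=1$, (E.1) gives $\|T\|_2^2\ge N/(4p+4)$. Telescoping $T_j^2$ gives $\|T\|_\infty^2\le2\|T\|_2\sqrt v$. Therefore

$$b:=\frac{\|T\|_1}n\ge\frac{\|T\|_2^2}{n\|T\|_\infty}\ge\frac cn\|T\|_2^{3/2}v^{-1/4}. \tag{E.3}$$

By (E.2), some function with Lipschitz constant 1 has $\mathbb EM_p(x)=b$ at a given point $x$, and then $M_p(x)\ge b$ with probability $1/2$. For $f=0$, at least $\lfloor n/(3N)\rfloor$ values of $M_p$ are independent $N(0,2v)$ variables. With $\ell=\log(n/N)$, one of these two functions gives

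$$\max_x|M_p(x)|\ge c\max(b,\sqrt{v\ell})$$

with probability at least $1/2$.

By (E.3),

$$\max(b,\sqrt{v\ell})\ge(bv\ell)^{1/3}\ge c(p+1)^{1/4}(\ell/n)^{1/3}.$$

For large $n$, this proves the theorem if $N\le n^{0.9}$ or $p+1\ge n^{0.1}$. In the remaining case $\|T\|_2^2\ge n^{0.8}/4$, and (E.3) gives

$$\max(b,\sqrt{v\ell})\ge b^{2/3}v^{1/6}\ge cn^{-2/3}\|T\|_2\ge cn^{-4/15}.$$

This exceeds $\nu^{1/4}(\log n/n)^{1/3}$ for large $n$. $\square$
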